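\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[colorlinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\cD}{\mathcal{D}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}

\begin{document}

\title{\bf\Large Permutation-Invariant Embeddings of Planar Point Clouds\\ Need Super-Polylogarithmic Distortion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Neural networks and kernels for point sets represent an unordered cloud of $n$ points by a vector in a Hilbert space. This paper asks how well such a representation can preserve the optimal matching (2-Wasserstein) distance. On the line, sorting preserves it exactly. In dimension three or more, the best known lower bound on the distortion is of order $\sqrt{\log n}$, which leaves room for embeddings of polylogarithmic distortion. We prove that there are none: already in the plane, every permutation-invariant map into a Hilbert space, or into $L_1$, has distortion at least $\exp(c\sqrt{\log n})$. No restriction is placed on the architecture, the number of features, or the running time. The obstruction occurs at a single distance scale, so it also limits the resolution of every positive definite kernel on point clouds, and it rules out coarse Hilbert embeddings of persistence diagrams with the 2-Wasserstein metric.
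\end{abstract}

\section{Introduction}
\subsection{Setting, Question, and Preview of the Results}

An {\it $n$-point cloud} in $\R^k$ is a multiset $X=\{x_1,\dots,x_n\}$. Clouds are compared by the matching distance
\begin{equation}\label{eq:dist}
d(X,Y)=\min_{\pi\in S_n}\Bigl(\sum_{i=1}^n |x_i-y_{\pi(i)}|^2\Bigr)^{1/2}.
\end{equation}
This is the quotient metric on $(\R^k)^n/S_n$, and it equals $\sqrt n$ times the 2-Wasserstein distance between the empirical measures. A permutation-invariant feature map is a map $F$ from clouds to a normed space. It has {\it distortion} at most $\kappa$ if, after rescaling $F$,
\[
d(X,Y)\ \le\ \|F(X)-F(Y)\|\ \le\ \kappa\, d(X,Y)\qquad\text{for all } X,Y.
\]
The distortion controls what is lost when nearest-neighbor search, clustering, or visualization is run on the features instead of the clouds \cite{CIM}.

For $k=1$, sorting has distortion one. For the earth mover distance, in which the costs in \eqref{eq:dist} are not squared, clouds on a planar grid of polynomial size embed in $\ell_1$ with distortion $O(\log n)$ \cite{Charikar,IT}. It has remained open whether anything comparable holds for the quadratic cost:
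\begin{quote}
{\it Do $n$-point clouds in $\R^k$, for some fixed $k\ge2$, admit a permutation-invariant embedding into a Hilbert space, or into $L_1$, with distortion $(\log n)^{O(1)}$?}
\end{quote}
For $k=2$, even the existence of a Hilbert embedding with distortion independent of $n$ is listed as open in \cite[Section 1.2.5]{BDMQV}. The following theorem answers both questions in the negative. Planar clouds are also clouds in $\R^k$, so it holds in every dimension $k\ge 2$.

\begin{theorem}\label{thm:preview}
There is a universal constant $c>0$ such that the following statements hold for $n$-point clouds in $\R^2$ and all sufficiently large $n$.
\begin{description}
\item[(i)] Every map into a Hilbert space has distortion at least $\exp(c\sqrt{\log n})$.
\item[(ii)] Every map into $L_1$ has distortion at least $\exp(c\sqrt{\log n})$.
\item[(iii)] Let $\mathsf{k}$ be a positive definite kernel with $\mathsf{k}(X,X)=1$ for all $X$, and with $\mathsf{k}(X,Y)\ge0.999$ whenever $d(X,Y)\le1$. Then there are clouds $X,Y$ with $d(X,Y)\ge\exp(c\sqrt{\log n})$ and $\mathsf{k}(X,Y)\ge0.9$.
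\end{description}
\end{theorem}

The hard clouds are constructed in Section~\ref{sec:clouds}. Theorem~\ref{thm:preview} is deduced in Subsection~\ref{sec:main} from a statement about Lipschitz maps on these clouds. The construction has $h$ nested levels and uses $2^{O(h^2)}$ points, and any embedding loses a constant factor at each level. These losses multiply, which produces the bound $2^{\Omega(h)}$. We do not prove a matching upper bound.

\subsection{Related Work}

The closest earlier work is that of Andoni, Naor and Neiman \cite{ANN16,ANN18}. They showed that the square root of every finite metric embeds almost isometrically into the 2-Wasserstein space over $\R^3$. This gives a lower bound of order $\sqrt{\log n}$ for $n$-point clouds in dimension at least three, which is the best previous bound for arbitrary embeddings that we know of. We take from them the device of using a dense chain of points as a wire along which mass moves almost for free. They also mention unpublished work of Austin and Naor on the non-embeddability of the planar 2-Wasserstein space in $L_1$. Our contribution is therefore the super-polylogarithmic rate, which to our knowledge is new in every dimension. Lower bounds for the earth mover distance were proved by Khot and Naor \cite{KN} and, in the plane, by Naor and Schechtman \cite{NS}.

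In invariant machine learning, the study of distortion was taken up by Cahill, Iverson and Mixon \cite{CIM} and by Blum-Smith {\it et al.}\ \cite{BDMQV}. It is shown in \cite{CIM} that the quotient of $\ell^2(\mathbb N;\R^k)$ by permutations has distortion one for $k=1$ and infinite distortion for $k\ge3$. The analogous question for translations was recently answered by Das and Rosendal \cite{DR}. Stronger lower bounds are known for particular architectures. Sum pooling is not bi-Lipschitz \cite{Amir}. The sorted projections of Balan, Haghani and Singh \cite{BHS} have distortion $\Omega(\sqrt n)$ and can achieve distortion of order $n^2$, as shown by Dym {\it et al.}\ \cite{Dym}; in the plane this upper bound goes back to Carri\`ere, Cuturi and Oudot \cite{CCO}. Those lower bounds do not constrain other architectures. For persistence diagrams, coarse embeddings into Hilbert space were ruled out by Bubenik and Wagner \cite{BW} for the bottleneck distance, and by Wagner \cite{Wagner} for the $p$-Wasserstein distance with $p>2$.

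Several of our tools are classical. Averaging a Hilbert embedding over translations is due to Aharoni, Maurey and Mityagin \cite{AMM}, and was applied to sketching by Andoni, Krauthgamer and Razenshteyn \cite{AKR}. Fourier analysis was used to bound the distortion of quotients in \cite{KN}. Recursive series-parallel graphs are a standard source of lower bounds \cite{NR}, in which the losses at the different levels usually add. Here we equip the graph with switches that are cheap to flip, and this makes the losses multiply.

\subsection*{Notation}
We write $|\cdot|$ for absolute value, planar Euclidean length, and cardinality, and $\|\cdot\|$ for a Hilbert norm. For $x$ in $\R$ or $\R/\Z$, the representative of $x$ modulo one in $[-\frac12,\frac12)$ is denoted by $[x]$. We will use
\begin{equation}\label{eq:chord}
4\,|[x]|\ \le\ |e^{2\pi \mathrm{i}x}-1|\ \le\ 2\pi|x|\qquad (x\in\R).
\end{equation}
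For an oriented edge $e=(u,v)$ of a graph with vertex set $V$, the vector $\partial e\in\Z^V$ has entry $-1$ at $u$, entry $+1$ at $v$, and zeros elsewhere. The letters $C$ and $C_0$ denote universal constants.

\section{Point Clouds Built from Switched Networks}\label{sec:clouds}
\subsection{Introduction}
Our clouds are drawings of a planar graph. Each vertex holds a large pile of points, and each edge is a wire with a short gap in the middle. Carrying points across a gap has a cost proportional to their number. A gap can be closed by spreading a few spare points over it, which makes small transfers much cheaper. This section defines the clouds and proves four estimates on their distances. Nothing else about their geometry is needed for the main bound, Theorem~\ref{thm:main}.

\subsection{The Network and Its Switches}
Fix an integer $h\ge1$. For $0\le j\le h$, define
\begin{equation}\label{eq:param}
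A=2^h,\qquad m=2A^7,\qquad B_j=A^{3(h-j)}m^h,\qquad M_j=AB_j,\qquad c_j=2^{-j},
\end{equation}
and put
\[
T=B_0,\qquad W=2^hT,\qquad R=W^2 .
\]
All these numbers are powers of two, and $\log_2W=10h^2+2h\le12h^2$. For $j\ge1$ we have $M_j=B_{j-1}/A^2$, and so $M_j/c_j\le W$.

The graph $G=(V,E)$ starts with one oriented edge $e_0=(o,o')$, of level $0$. For $j=1,\dots,h$ and each edge $e=(u,v)$ of level $j-1$, we add $m$ oriented paths from $u$ to $v$, each with two new interior vertices. These paths are the {\it lanes} of $e$. Each lane, and each of its three edges, has level $j$. Edges of all levels are kept. The graph is simple, and it is planar because the lanes of $e$ can be drawn alongside $e$. It has $2^{O(h^2)}$ edges and vertices. Let $\nu=|V|$.

Each lane has a {\it switch} with values in $\{1,2,3\}$, which selects one of its three edges. A {\it setting} $\sigma$ assigns a value to every switch. The selected edges are called {\it closed}. All other edges, including $e_0$, are {\it open}.

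\subsection{The Clouds and Their Distances}
A simple planar graph on $\nu$ vertices has a crossing-free straight-line drawing with its vertices in $\{0,\dots,2\nu\}^2$ \cite{FPP}. Take such a drawing of $G$ and dilate it by the factor $12\nu$. A {\it half-edge at $u$} is the closed segment from the vertex $u$ to the midpoint of an incident edge.

\begin{lemma}\label{lem:draw}
Every half-edge has length between $1$ and $\Lambda:=36\nu^2$. Two half-edges that lie at different vertices and on different edges are at distance at least $1$.
\end{lemma}

\begin{proof}
First dilate only by $2$. Half-edges then have integer endpoints and lengths between $1$ and $6\nu$. Two half-edges as in the statement are disjoint, so their distance is the distance from an endpoint of one to the other. That is either a distance between distinct integer points, or a positive distance from an integer point to a line through two integer points at most $6\nu$ apart. In both cases it is at least $1/(6\nu)$. Now dilate by $6\nu$.
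\end{proof}

The {\it gap} of an edge of level $j$ is its central segment of length $\sqrt{c_j}$. The two remaining segments are its {\it wires}. Let
\[
\Gamma=\Bigl\{N\in\Z^V:\ \sum_vN_v=0\Bigr\},\qquad K=2\nu R,\qquad J=4\Lambda^2W^2 .
\]
For a setting $\sigma$ and a vector $N\in\Gamma$ with $\min_vN_v\ge-K$, the cloud $X(\sigma,N)$ consists of the following points.
\begin{description}
\item[Piles.] There are $K+N_v$ points at each vertex $v$.
\item[Wires.] Each wire is divided into $J$ equal steps, starting from its vertex, and there is one point at the end of each step. In particular, there is a point at each end of each gap.
\item[Bridges.] Each edge of level $j\ge1$ has $M_j$ further points. Let $y$ and $y'$ be the ends of its gap, in the order of the orientation. If the edge is open, all these points are at $y$. If it is closed, they are at $y+\frac{i}{M_j}(y'-y)$, for $i=1,\dots,M_j$.
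\end{description}
Let $\X_h$ be the finite family of all these clouds. They have a common number of points, which is at most $2^{C_0h^2}$. Any fixed number of extra points may be added to the pile at $o$ without affecting the arguments below. Thus $\X_h$ can be taken to consist of $n$-point clouds, for any $n\ge2^{C_0h^2}$.

We will average over the box
\[
\Q=\{N\in\Gamma:\ 0\le N_v<R\ \text{ for all } v\ne o\}.
\]
If $N\in\Q$, then every pile has at least $R$ points.

\begin{theorem}\label{thm:geometry}
Let $\sigma$ be a setting, let $N\in\Q$, and write $X=X(\sigma,N)$.
\begin{description}
\item[(a)] For every edge $e$ of level $j$ and every integer $1\le\phi\le W$,
\[ d\bigl(X,X(\sigma,N+\phi\,\partial e)\bigr)^2\le4\phi\, c_j .\]
\item[(b)] For every set $\cD$ of at most $W$ closed edges of level $j$,
\[ d\Bigl(X,X\bigl(\sigma,N+\textstyle\sum_{e\in\cD}\partial e\bigr)\Bigr)^2\le 2|\cD|\,c_j/M_j .\]
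\item[(c)] If $\sigma'$ differs from $\sigma$ only in the switch of one lane of level $j$, then
\[ d\bigl(X,X(\sigma',N)\bigr)^2\le2M_jc_j .\]
\item[(d)] We have $d\bigl(X,X(\sigma,N+T\,\partial e_0)\bigr)^2\ge T$.
\end{description}
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:geometry}}
The first two parts use the following observation. Suppose that a cloud has points at $z_0,\dots,z_{r-1}$, and move the point at $z_i$ to $z_{i+1}$ for each $i$. As a multiset, the cloud has lost a point at $z_0$ and gained one at $z_r$. The squared cost of this {\it shift} is $\sum_i|z_{i+1}-z_i|^2$. In particular, a shift along a wire, in either direction, has squared cost at most $\Lambda^2/J$.

\begin{proof}
(a) Let $e=(u,v)$. Perform $\phi$ successive shifts from $u$ to the near end of the gap. Move the $\phi$ extra points across the gap together, and then perform $\phi$ shifts to $v$. By the triangle inequality, the distance is at most $\sqrt{\phi c_j}+2\phi\Lambda/\sqrt J=\sqrt{\phi c_j}+\phi/W$. Since $\phi\le W$ and $c_j\ge1/W$, we have $\phi/W\le\sqrt{\phi c_j}$.

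(b) For every $e\in\cD$, perform one shift along the whole edge, through both wires and the bridge. The piles are large enough for these shifts to use disjoint sets of points, so their squared costs add. Each is at most $c_j/M_j+2\Lambda^2/J\le2c_j/M_j$.

(c) Only two bridges change, and each of their $2M_j$ points moves by at most $\sqrt{c_j}$.

(d) Define $g:V\to[0,1]$ level by level, starting from $g(o)=0$ and $g(o')=1$. If $g$ increases by $\delta$ along an edge, extend it to each lane of that edge so that it is constant along the closed edge and increases by $\delta/2$ along each of the other two. Then $g$ changes by at most $c_j$ along every edge of level $j$, and it does not change along closed edges.

Let $\Omega$ be the set of locations occupied by either of the two clouds. For $x\in\Omega$ lying on a half-edge at $u$, put $\tilde g(x)=g(u)$. This is well defined, because the midpoint of an edge can be occupied only if the edge is closed. We claim that
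\begin{equation}\label{eq:dual}
|\tilde g(x)-\tilde g(y)|\le|x-y|^2\qquad(x,y\in\Omega).
\end{equation}
Suppose that the left side is nonzero. If $x$ and $y$ lie on a common edge, of level $j$, then this edge is open and they are on opposite sides of its gap. Hence $|x-y|^2\ge c_j$, which suffices. Otherwise $|x-y|\ge1$ by Lemma~\ref{lem:draw}, which also suffices.

The sums of $\tilde g$ over the two clouds differ by $T(g(o')-g(o))=T$. Summing \eqref{eq:dual} over the pairs of any matching shows that its squared cost is at least $T$.
\end{proof}

\section{Fourier Analysis of Lipschitz Feature Maps}\label{sec:fourier}
\subsection{Introduction}
In this section we show that every $1$-Lipschitz feature map nearly collapses one of the pairs in Theorem~\ref{thm:geometry}(d). A Fourier transform in the pile sizes turns the feature map into a random potential on the vertices of $G$, whose law depends on $\sigma$. Each part of Theorem~\ref{thm:geometry} then constrains the potential differences, or {\it drops}, along the edges. Roughly speaking, part (a) bounds the drops at level $j$ by a multiple of $2^{-j}$. Part (b) forces the drops along closed edges to average to zero. Part (c) says that the law of the potential hardly depends on any one switch. The following example, which is only an illustration, shows how these constraints conflict.

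\begin{example}
Consider a lane with total drop $\theta>0$. If the potential ignores the switch, then the closed edge receives drop $\theta/3$ on average. Suppose that it receives exactly this drop except on an event of small probability $\eta$, and that its mean drop is nevertheless zero. The rare event must then cancel the typical contribution, so the mean absolute drop is at least $2(1-\eta)\theta/3$. Along nested closed edges, mean absolute drops therefore decay no faster than about $(2/3)^j$, whereas part (a) requires decay like $(1/2)^j$.
\end{example}

\subsection{Main Result and Corollaries}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $F$ be a $1$-Lipschitz map from $(\X_h,d)$ to a Hilbert space. Then there are $X,Y\in\X_h$ with
\[
d(X,Y)^2\ge T\qquad\text{and}\qquad\|F(X)-F(Y)\|^2\le C\,h^2\,(3/4)^h\,T .
\]
\end{theorem}

The proof is given in Subsection~\ref{sec:proof}. Put $\lambda_h=\bigl(Ch^2(3/4)^h\bigr)^{-1/2}$, and let $\X_h'$ be the family $\X_h$ dilated by $\lambda_h/\sqrt T$. The theorem says that every $1$-Lipschitz map on $\X_h'$ sends some pair at distance at least $\lambda_h$ to a pair at distance at most $1$. The first corollary removes the need for Lipschitz behavior at small distances.

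\begin{corollary}\label{cor:large}
Let $a>0$, and let $F$ map $\X_h'$ to a Hilbert space, with $\|F(X)-F(Y)\|\le a\,(d(X,Y)+1)$ for all $X,Y$. Then some $X,Y\in\X_h'$ satisfy $d(X,Y)\ge\lambda_h$ and $\|F(X)-F(Y)\|\le10a$.
\end{corollary}

\begin{proof}
Let $\mathcal N$ be a maximal subset of $\X_h'$ with pairwise distances at least $1$. On $\mathcal N$, the map $F$ is $2a$-Lipschitz. View this restriction as a $2a$-Lipschitz map on a permutation-invariant subset of $(\R^2)^n$. Kirszbraun's theorem states that a Lipschitz map from a subset of a Hilbert space to a Hilbert space extends to the whole space with the same constant \cite{BL}. Average such an extension over $S_n$. The result is a $2a$-Lipschitz map $\tilde F$ on all $n$-point clouds that agrees with $F$ on $\mathcal N$.

Every cloud in $\X_h'$ is within distance $1$ of $\mathcal N$, so $\|F-\tilde F\|\le4a$ on $\X_h'$. Theorem~\ref{thm:main}, applied to $\tilde F/(2a)$, gives a pair with $d(X,Y)\ge\lambda_h$ and $\|\tilde F(X)-\tilde F(Y)\|\le2a$.
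\end{proof}

\begin{proof} (Theorem~\ref{thm:preview})
Let $h$ be the largest integer with $2^{C_0h^2}\le n$. For a suitable $c>0$ and all large $n$, we have $\lambda_h/100\ge\exp(c\sqrt{\log n})$. Part (i) follows directly from Theorem~\ref{thm:main}.

For (ii), suppose that $d(X,Y)\le\|\Phi(X)-\Phi(Y)\|_{L_1}\le\kappa\,d(X,Y)$. The square root of the $L_1$ metric embeds isometrically in a Hilbert space: send a function to the signed indicator of the region between its graph and the zero function. Hence there is a Hilbert-valued $F$ with $\|F(X)-F(Y)\|^2=\|\Phi(X)-\Phi(Y)\|_{L_1}$. Corollary~\ref{cor:large} applies with $a=\sqrt\kappa$ and gives $\lambda_h\le100\kappa$.

For (iii), let $F$ be a feature map of the kernel, so that $\|F(X)-F(Y)\|^2=2-2\mathsf{k}(X,Y)$. Moving optimally matched points along straight lines joins any $X$ to any $Y$ in at most $d(X,Y)+1$ steps of length at most $1$. So Corollary~\ref{cor:large} applies with $a^2=0.002$, and the resulting pair has $2-2\mathsf{k}(X,Y)\le0.2$.
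\end{proof}

Parts (i) and (ii) also hold for clouds on a grid of side $n^{O(1)}$, the setting in which the earth mover distance has logarithmic distortion. Indeed, $\X_h'$ lies in a square of side $n^{O(1)}$, and rounding to a grid of mesh $1/(2\sqrt n)$ changes all distances by at most $1$. It suffices to apply Corollary~\ref{cor:large} to the embedding composed with this rounding.

The next corollary concerns clouds of unbounded size. A map $F$ is a {\it coarse embedding} if $\rho_-(d(X,Y))\le\|F(X)-F(Y)\|\le\rho_+(d(X,Y))$ for some nondecreasing real functions $\rho_\pm$ with $\rho_-(t)\to\infty$. Every bi-Lipschitz map is a coarse embedding.

\begin{corollary}\label{cor:coarse}
None of the following spaces has a coarse embedding into a Hilbert space: the 2-Wasserstein space over $\R^2$, the metric quotient of $\ell^2(\mathbb N;\R^2)$ by permutations, and the space of finite persistence diagrams with the 2-Wasserstein metric.
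\end{corollary}

\begin{proof}
For every $n$ and every disc, each of these spaces contains an isometric copy of the set of $n$-point clouds in that disc. In the first case, dilate by $\sqrt n$ and take empirical measures. In the other two, translate the disc so far from the origin, or from the diagonal, that no optimal matching uses the origin or the diagonal. (We use the Euclidean ground norm for diagrams; another norm changes the metric by a bounded factor.) This set of clouds is closed under the straight-line motion used above. A coarse embedding therefore satisfies the hypothesis of Corollary~\ref{cor:large} with $a=\rho_+(1)+1$. Hence $\rho_-(\lambda_h)\le10a$ for every $h$, which is impossible because $\lambda_h\to\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
Fix the $1$-Lipschitz map $F$. Let $\varepsilon$ be the largest number in $[0,1]$ such that
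\begin{equation}\label{eq:eps}
\bigl\|F(X(\sigma,N+T\,\partial e_0))-F(X(\sigma,N))\bigr\|\ge\varepsilon\sqrt T\qquad\text{for all $\sigma$ and all $N\in\Q$.}
\end{equation}
We will show that $\varepsilon^2\le Ch^2(3/4)^h$. Throughout, we write
\[
w_j=c_j/T,\qquad b_j=1/B_j ,
\]
and we note that $w_0=b_0=1/T$ and $w_h=1/W$.

\subsubsection{From Feature Maps to Random Potentials}
The dual group of $\Gamma$ is the torus $\mathbb T=\{f\in(\R/\Z)^V: f_o=0\}$, which we equip with Haar probability measure. The {\it drop} of $f\in\mathbb T$ along the edge $e=(u,v)$ is $\theta_e=\theta_e(f)=[f_v-f_u]$.

\begin{lemma}\label{lem:spectral}
For each setting $\sigma$ there is a probability density $p_\sigma$ on $\mathbb T$, such that the following hold.
\begin{description}
\item[(a)] For every edge $e$ of level $j$ and every power of two $b\in[1/W,1]$,
\begin{equation}\label{eq:A}
\int\min(\theta_e^2,b^2)\,p_\sigma\ \le\ 32\,b\,w_j .
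\end{equation}
\item[(b)] For every set $\cD$ of at most $W$ edges of level $j$ that are closed under $\sigma$,
\begin{equation}\label{eq:B}
\int\Bigl[\sum_{e\in\cD}\theta_e\Bigr]^2p_\sigma\ \le\ |\cD|\,w_j/M_j .
\end{equation}
\item[(c)] If $\sigma$ and $\sigma'$ differ only in the switch of one lane of level $j$, then
\begin{equation}\label{eq:C}
\int\bigl(\sqrt{p_\sigma}-\sqrt{p_{\sigma'}}\bigr)^2\ \le\ 2M_jw_j .
\end{equation}
\item[(d)] For every $\sigma$,
\begin{equation}\label{eq:D}
\int\min(|\theta_{e_0}|,b_0)\,p_\sigma\ \ge\ \varepsilon^2w_0/(16\pi).
\end{equation}
\end{description}
\end{lemma}

\begin{proof}
The Gaussian kernel on a Hilbert space is positive definite \cite{Schoenberg}. Hence there is a map $\Xi$ from $\X_h$ to the unit sphere of a complex Hilbert space with
\[
\|\Xi(X)-\Xi(Y)\|^2=2-2\exp\Bigl(-\frac{\|F(X)-F(Y)\|^2}{2T}\Bigr)\le\frac{d(X,Y)^2}{T}.
\]
Define $U_\sigma(N)=|\Q|^{-1/2}\,\Xi(X(\sigma,N))$ for $N\in\Q$, and $U_\sigma(N)=0$ for all other $N\in\Gamma$. Put
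\[
\widehat U_\sigma(f)=\sum_{N\in\Gamma}U_\sigma(N)\,e^{-2\pi\mathrm{i}f\cdot N},\qquad p_\sigma(f)=\|\widehat U_\sigma(f)\|^2 .
\]
By Parseval's identity, $p_\sigma$ is a probability density, and for every $z\in\Gamma$,
\begin{equation}\label{eq:parseval}
\int|e^{2\pi\mathrm{i}f\cdot z}-1|^2\,p_\sigma=\sum_{N\in\Gamma}\|U_\sigma(N+z)-U_\sigma(N)\|^2 .
\end{equation}
There are at most $2|\Q|\,\|z\|_1/R$ vectors $N$ for which exactly one of $N$ and $N+z$ lies in $\Q$. Together with \eqref{eq:chord}, this gives
\begin{equation}\label{eq:upper}
16\int[f\cdot z]^2\,p_\sigma\ \le\ \frac1T\max_{N,\,N+z\in\Q}d\bigl(X(\sigma,N),X(\sigma,N+z)\bigr)^2+\frac{2\|z\|_1}{R}.
\end{equation}

(a) Take $z=\phi\,\partial e$ with $1\le\phi\le W$. By Theorem~\ref{thm:geometry}(a) and the bound $1/R\le w_j$, inequality \eqref{eq:upper} yields $\int[\phi\theta_e]^2p_\sigma\le\phi w_j$. For $|\theta|\le\frac12$ we have
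\[
\min(\theta^2,b^2)\le16\,b^2\sum_{\phi\in\{1,2,4,\dots,1/b\}}[\phi\theta]^2 .
\]
Indeed, if $|\theta|\le b/2$, the term $\phi=1/b$ suffices. Otherwise, some $\phi$ in the sum has $\frac14<\phi|\theta|\le\frac12$. Integrating proves \eqref{eq:A}, since these values of $\phi$ add up to at most $2/b$.

(b) Take $z=\sum_{e\in\cD}\partial e$ in \eqref{eq:upper}, and use Theorem~\ref{thm:geometry}(b) together with $\|z\|_1\le2|\cD|$ and $1/R\le w_j/M_j$.

(c) Pointwise, $|\sqrt{p_\sigma}-\sqrt{p_{\sigma'}}|\le\|\widehat U_\sigma-\widehat U_{\sigma'}\|$. Apply Parseval's identity and Theorem~\ref{thm:geometry}(c).

(d) Take $z=T\,\partial e_0$. At least half of the vectors $N\in\Q$ have $N+z\in\Q$. By \eqref{eq:eps}, the right side of \eqref{eq:parseval} is therefore at least $1-e^{-\varepsilon^2/2}\ge\varepsilon^2/4$. On the left side, \eqref{eq:chord} gives $|e^{2\pi\mathrm{i}T\theta}-1|^2\le\min(4\pi T|\theta|,4)\le4\pi T\min(|\theta|,b_0)$.
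\end{proof}

\subsubsection{A Random Descent through Closed Edges}
Draw a uniformly random setting $\sigma$, and then draw $f$ from the density $p_\sigma$. Independently, draw uniform lane indices $\ell_1,\dots,\ell_h\in\{1,\dots,m\}$. Starting from $e_0$, let $e_j$ be the closed edge in lane number $\ell_j$ of $e_{j-1}$, and write $\theta_j=\theta_{e_j}(f)$.

Given $\sigma$ and the lane indices, the edges $e_j$ are fixed and $f$ has density $p_\sigma$. The bounds of Lemma~\ref{lem:spectral} therefore apply to these random edges. In particular, \eqref{eq:B} for a single edge gives
\begin{equation}\label{eq:second}
\E\,\theta_j^2\le w_j/M_j\qquad(1\le j\le h).
\end{equation}

We attach a sign to each level, and change it only when a large drop points the other way. Let $s_0=1$ if $\theta_0\ge0$, and $s_0=-1$ otherwise. For $j\ge1$, let
\begin{equation}\label{eq:sign}
s_j=\begin{cases}-s_{j-1}&\text{if } s_{j-1}\theta_j<-b_{j-1},\\ \phantom{-}s_{j-1}&\text{otherwise.}\end{cases}
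\end{equation}
The quantity that we follow through the levels is
\[
\Psi_j=\E\min(s_j\theta_j,\,b_j).
\]
The next two lemmas concern the signed drop $s_{j-1}\theta_j$. The first shows that its mean is negligible.

\begin{lemma}\label{lem:mean}
For $1\le j\le h$, we have $|\E\,s_{j-1}\theta_j|\le20\,h\,w_j/A$.
\end{lemma}

\begin{proof}
Write $s_{j-1}=\sum_{i=0}^{j-1}\zeta_i$, where $\zeta_0=s_0$ and $\zeta_i=s_i-s_{i-1}$ for $i\ge1$. Then $|\zeta_i|\le2$. For $i\ge1$, the event $\zeta_i\ne0$ implies $|\theta_i|>b_{i-1}$. By \eqref{eq:A}, this has probability at most $32w_i/b_{i-1}=32A^3w_iB_i$. Hence
\begin{equation}\label{eq:zeta}
\E\,\zeta_i^2\le128\,A^3\,w_iB_i=128\,A^3\,(2A^3)^{j-i}\,w_jB_j .
\end{equation}
This also holds for $i=0$, because $w_0B_0=1$.

Fix $i<j$, and condition on $\sigma$, $f$ and $\ell_1,\dots,\ell_i$. These determine $\zeta_i$. The edge $e_j$ is then uniformly distributed on a set $\cD$ of $Z=m^{j-i}$ closed edges of level $j$, and $\cD$ depends only on $\sigma$ and $\ell_1,\dots,\ell_i$. With $S=\sum_{e\in\cD}\theta_e$, we obtain
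\[
\E\,\zeta_i\theta_j=Z^{-1}\,\E\,\zeta_iS .
\]
Note that $Z\le m^h\le B_j\le W$. By \eqref{eq:B}, applied to $\cD$ and to its individual edges,
\[
\E\bigl([S]^2\bigr)\le Zw_j/M_j,\qquad \E\,S^2\le Z\,\E\sum_{e\in\cD}\theta_e^2\le Z^2w_j/M_j .
\]
Moreover, $|S-[S]|\le4S^2$: the left side vanishes if $|S|<\frac12$, and is at most $2|S|$ otherwise. The Cauchy--Schwarz inequality, \eqref{eq:zeta}, and the identities $M_j=AB_j$ and $2A^3/m=A^{-4}$ now give
\[
|\E\,\zeta_i\theta_j|\ \le\ \Bigl(\frac{w_j\,\E\,\zeta_i^2}{ZM_j}\Bigr)^{1/2}+\frac{8Zw_j}{M_j}
\ \le\ w_j\bigl(128\,A^{2-4(j-i)}\bigr)^{1/2}+\frac{8w_j}{A}\ \le\ \frac{20\,w_j}{A}.
\]
Sum over $i$ to finish the proof.
\end{proof}

The second lemma shows that, once its large negative values are clipped, the signed drop retains a third of the drop at the previous level.

\begin{lemma}\label{lem:switch}
For $1\le j\le h$, we have
\[
\E\max(s_{j-1}\theta_j,\,-b_{j-1})\ \ge\ \tfrac13\Psi_{j-1}-192\,w_j/A .
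\]
\end{lemma}

\begin{proof}
Write $b=b_{j-1}$, and note that $b\le A^{-3}<\frac16$. Define
\[
\tau(x)=\begin{cases}\min\{\max(x,-b),\,3b\}&\text{if }|x|<\frac16,\\ 3b&\text{if }|x|\ge\frac16 .\end{cases}
\]
This function takes values in $[-b,3b]$ and satisfies
\begin{equation}\label{eq:tau}
|\tau(x)|\le3\min(|x|,b),\qquad \max(x,-b)\ge\tau(x)-144\,b\,x^2 .
\end{equation}

Let $a_1,a_2,a_3$ be the edges of the lane that contains $e_j$. Put $x_r=s_{j-1}\theta_{a_r}$ and $\tau_r=\tau(x_r)$. We claim that, for every outcome,
\begin{equation}\label{eq:super}
\tau_1+\tau_2+\tau_3\ \ge\ \min(s_{j-1}\theta_{j-1},\,b).
\end{equation}
If some $\tau_r$ equals $3b$, then the sum is at least $b$. Otherwise, $|x_r|<\frac16$ and $\tau_r\ge x_r$ for every $r$. In that case, $\theta_{a_1}+\theta_{a_2}+\theta_{a_3}$ lies in $(-\frac12,\frac12)$ and is congruent to $\theta_{j-1}$ modulo one, so it equals $\theta_{j-1}$. This proves \eqref{eq:super}.

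Next, we compare the closed edge with a uniformly chosen edge of its lane. Condition on the lane indices and on all switches of level less than $j$. This fixes $e_0,\dots,e_{j-1}$ and $a_1,a_2,a_3$. Condition further on all the remaining switches, except the switch of the lane $(a_1,a_2,a_3)$. That switch is still uniform on $\{1,2,3\}$; let $p_r$ be the density of $f$ when its value is $r$. The sign $s_{j-1}$, and hence each $\tau_r$, is now a fixed function of $f$ that does not depend on this switch. The conditional expectations of $\tau(s_{j-1}\theta_j)$ and of $\frac13(\tau_1+\tau_2+\tau_3)$ are, respectively,
\[
\frac13\sum_r\int\tau_r\,p_r\qquad\text{and}\qquad\frac19\sum_{r,r'}\int\tau_r\,p_{r'} .
\]
By \eqref{eq:tau} and \eqref{eq:A}, we have $\int\tau_r^2\,p_{r'}\le288\,b\,w_j$ for all $r,r'$. Write $p_r-p_{r'}=(\sqrt{p_r}-\sqrt{p_{r'}})(\sqrt{p_r}+\sqrt{p_{r'}})$. The Cauchy--Schwarz inequality and \eqref{eq:C} then give
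\[
\Bigl|\int\tau_r\,(p_r-p_{r'})\Bigr|\le\sqrt{2M_jw_j}\cdot2\sqrt{288\,b\,w_j}=48\,w_j\sqrt{M_jb}=48\,w_j/A ,
\]
where we used $M_jb_{j-1}=A^{-2}$. Removing the conditioning and applying \eqref{eq:super}, we obtain
\[
\E\,\tau(s_{j-1}\theta_j)\ge\tfrac13\Psi_{j-1}-48\,w_j/A .
\]
By \eqref{eq:tau} and \eqref{eq:second}, replacing $\tau(x)$ by $\max(x,-b)$ loses at most $144\,b\,w_j/M_j\le144\,w_j/A$.
\end{proof}

\subsubsection{Accumulating the Loss over the Levels}

\begin{proof} (Theorem~\ref{thm:main})
Fix $j\ge1$ and let $x=s_{j-1}\theta_j$. The sign rule \eqref{eq:sign} gives
\[
s_j\theta_j\ \ge\ 2\max(x,-b_{j-1})-x .
\]
Indeed, both sides equal $x$ when $x\ge-b_{j-1}$, and otherwise they equal $-x$ and $-x-2b_{j-1}$. Also, $\min(y,b_j)\ge y-y^2/b_j$ for every real $y$, and $\E\,\theta_j^2/b_j\le w_j/A$ by \eqref{eq:second}. Combining these facts with Lemmas~\ref{lem:mean} and~\ref{lem:switch}, we find that
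\[
\Psi_j\ \ge\ \tfrac23\Psi_{j-1}-(384+20h+1)\,w_j/A\ \ge\ \tfrac23\Psi_{j-1}-405\,h\,w_j/A .
\]
Put $\psi_j=\Psi_j/w_j$. Since $w_{j-1}=2w_j$, the last inequality reads $\psi_j\ge\frac43\psi_{j-1}-405h/A$. Iterating it and using $\sum_{j\ge1}(3/4)^j=3$, we get
\begin{equation}\label{eq:iterate}
\psi_0\ \le\ (3/4)^h\,\psi_h+1215\,h\,2^{-h}.
\end{equation}

At the first level, $s_0\theta_0=|\theta_0|$, so \eqref{eq:D} gives $\psi_0\ge\varepsilon^2/(16\pi)$. At the last level, we use
\[
|\theta_h|\ \le\ \frac1W+\sum_b b\,\mathbf 1\{|\theta_h|>b\}\ \le\ w_h+\sum_b\frac{\min(\theta_h^2,b^2)}{b},
\]
where $b$ ranges over the powers of two in $[1/W,1/2]$. There are at most $12h^2$ of them, so \eqref{eq:A} gives $\psi_h\le1+32\cdot12h^2\le385h^2$. Inserting both bounds into \eqref{eq:iterate} shows that $\varepsilon^2\le Ch^2(3/4)^h$.

If $\varepsilon<1$, some pair in \eqref{eq:eps} has feature distance exactly $\varepsilon\sqrt T$. If $\varepsilon=1$, every such pair has feature distance at most $2\sqrt T=2\varepsilon\sqrt T$, by Theorem~\ref{thm:geometry}(a). In either case, the pair satisfies $d(X,Y)^2\ge T$ by Theorem~\ref{thm:geometry}(d). This proves the theorem, after multiplying $C$ by four.
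\end{proof}

\section{Conclusion}
We have shown that every permutation-invariant embedding of $n$-point clouds into a Hilbert space or into $L_1$ has distortion at least $\exp(c\sqrt{\log n})$, in every dimension from two upward. Polylogarithmic distortion, which is available for the planar earth mover distance, is thus impossible for the quadratic cost, whatever network or kernel is used. The proof exploits a feature of that cost: a small rearrangement of the points can greatly change how cheaply mass passes through a region, and a Lipschitz feature map cannot keep track of many such changes. The exact growth of the optimal distortion remains undetermined. In particular, we do not know whether distortion $n^{o(1)}$ can be achieved.

\end{document}
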